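# ABOUT THE CONVEX SETS OF STRINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choban and Budanaev showed that the set of weighted means of two strings may fail to be convex for the Graev–Levenshtein distance. We ask which sets of strings are convex. For a finite alphabet of $q\ge 2$ letters and unit edit costs, we prove that every non-empty convex set is a concatenation of fixed strings and of blocks from a short explicit list. The distance is additive over the blocks, and at most one block is infinite. We determine all convex sets up to isometry and obtain the following consequences:

- the set of weighted means of two strings is either convex or has an infinite convex hull of exponential growth;
- the convex hull of a finite set of strings is computable;
- the Helly number of the space of strings is $q+1$.

**Keywords:** Levenshtein distance, Graev distance, weighted means, convex hull, Helly number.

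**2010 MSC:** 05C12, 20M35, 52A01, 52A35, 68R15.

## 1. INTRODUCTION

Fix a finite alphabet $A$ with $q\ge2$ letters. We denote by $\varepsilon$ the empty string and put $\bar A=A\cup\{\varepsilon\}$. For $B\subseteq A$, let $B^*$ be the set of strings over $B$ and $B^+=B^*\setminus\{\varepsilon\}$. The length of $x$ is $|x|$, and $|x|_B$ is the number of its positions that carry a letter of $B$. The symbols $a,b,c,e$ always denote letters. We write $x\preceq y$ if $x$ is a subsequence of $y$.

A *parallel decomposition* of $x,y\in A^*$ is a pair of expressions $x=\alpha_1\dots\alpha_n$, $y=\beta_1\dots\beta_n$ with $\alpha_i,\beta_i\in\bar A$. Its cost is the number of columns $(\alpha_i,\beta_i)$ with $\alpha_i\ne\beta_i$. The least cost $d(x,y)$ is the Levenshtein distance, which is also the Graev extension of the discrete metric of $\bar A$. Two strings are *adjacent* if their distance is 1, and $d$ is the shortest-path metric of the resulting graph [9].

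The set of *weighted means* of $x$ and $y$ [3, 5] is the finite set
$$M(x,y)=\{z: d(x,z)+d(z,y)=d(x,y)\}.$$
A set $C$ is *convex* if $M(x,y)\subseteq C$ for all $x,y\in C$. The graph induced on a non-empty convex set is connected, and its shortest-path metric is $d$. The least convex set containing $X$ is denoted by $\operatorname{co}X$.

We use four known facts.

**(P1)** $d(uxv,uyv)=d(x,y)$. Hence every *section* $C_{u,v}=\{w: uwv\in C\}$ of a convex set $C$ is convex.

**(P2)** If $x\preceq y$, then $M(x,y)=\{z:x\preceq z\preceq y\}$.

**(P3)** A string lies in $M(x,y)$ if and only if it is obtained from an optimal parallel decomposition of $x,y$ by choosing one entry in each column [5, Theorem 2.1 and Lemma 2.2].

**(P4)** We have $d(x,y)\ge2$ if $x,y$ have equal length and differ in at least two positions. The same holds if they are non-empty, are not both of length 1, and differ both in the first letter and in the last letter.

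Answering a question of Zbăganu, Choban and Budanaev [5, Theorem 3.2] found two strings over twelve letters for which $M(x,y)$ is not convex. Their example leads to the following problems.

**Problem 1.1.** *Describe the convex subsets of $A^*$.*

**Problem 1.2.** *How large is the convex hull of $M(x,y)$ when this set is not convex?*

**Problem 1.3.** *Do convex sets of strings satisfy a theorem of Helly type?*

We know of no earlier treatment of these problems. By (P2), a convex set is a convex language in the sense of Thierrin [7], and such languages are regular. That class is much wider, since it contains every set of strings of one length. The closest structural result is due to Bhattacharya et al. [2, Theorem 1.11]: every isometric embedding of a Hamming cube into the binary strings of one length interleaves the variable bits with fixed strings. There the product structure is assumed, whereas here it has to be derived. Automorphisms and resolving sets of Levenshtein graphs were studied in [6].

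Bandelt and Chepoi [1] proved that the Helly number of a weakly modular graph equals its clique number. The graph on $A^*$ is not weakly modular: the adjacent strings $101$ and $111$ are both at distance 2 from $010$, but the three strings have no common neighbour.

Problem 1.1 is treated in Theorems 3.1, 4.1 and 4.2, Problem 1.2 in Theorem 5.1, and Problem 1.3 in Theorem 6.1.

## 2. BLOCKS

A *block* is a set of one of the following types:

- **I.** a subset of $\bar A$ containing at least two letters;
- **II.** the *triangle* $\{a,b,ab\}$ or the *diamond* $\{\varepsilon,a,b,ab\}$, where $a\ne b$;
- **III.** the *path* $\{a^n:k\le n\le m\}$, where $0\le k<m\le\infty$;
- **IV.** $B^+$ or $B^*$, where $B\subseteq A$ and $|B|\ge2$.

The *alphabet* of a block is the set of letters occurring in its strings. Blocks of type I and triangles are cliques. The diamond is a complete graph on four vertices with the edge between $\varepsilon$ and $ab$ removed.

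All blocks are convex. For types I–III this follows from (P2). For type IV it follows from (P3) and the bound $d(x,y)\le\max(|x|,|y|)$.

**Lemma 2.1.** *Let $C$ be convex.*

1. *If $a\ne b$ and $C$ contains the two alternating strings $abab\dots$ and $baba\dots$ of some length $n\ge2$, then $\{a,b\}^+\subseteq C$.*
2. *If $a\ne b$ and $s\{a,b\}^+t\subseteq C$ for some $s,t\in\{a,b\}^*$, then $\{a,b\}^+\subseteq C$.*
3. *If $C$ is finite and contains $c$ and $ab$, where $a=b$ is allowed, then $c\in\{a,b\}$.*
4. *If $C$ is infinite, then $ua^*v\subseteq C$ for some $u,v$ and $a$.*

*Proof.* 1. The two alternating strings of length $n\ge2$ are at distance 2. The alternating strings of lengths $n-1$ and $n+1$ are adjacent to both. Hence $C$ contains all non-empty alternating strings. Any $w\in\{a,b\}^+$ lies, in the order $\preceq$, between its first letter and a long alternating string. So $w\in C$ by (P2).

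2. By induction, symmetry and (P1), it suffices to treat $s=a$, $t=\varepsilon$. Then $C$ contains $ab$, $aba$ and $abab$. Since $ab\preceq bab\preceq abab$, it also contains $bab$, and part 1 applies.

3. Suppose that $c\notin\{a,b\}$. Then $d(c,ab)=2$ and $a,ac,cb\in M(c,ab)$. If $a=b$, this gives $ac,ca\in C$. If $a\ne b$, then $cc\in M(ac,cb)$ and $ca\in M(a,cc)$, so again $ac,ca\in C$. By part 1, $C$ is infinite.

4. Fix $x\in C$, and let $y\in C$ be long. In an optimal parallel decomposition of $x,y$, some string $s$ of length at least $(|y|-|x|)/(|x|+1)$ is inserted at a single place of $x$. Write $x=uv$, cutting at this place. By (P3), $usv\in C$. By (P2), $ua^nv\in C$ whenever $n\le|s|_a$. There are finitely many triples $(u,v,a)$, so one of them serves for arbitrarily large $n$. ∎

We call part 3 the *rule* (R). By (P1), it applies to every section of a finite convex set.

**Lemma 2.2.** *Let $D$ be convex.*

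1. *If $a^n\in D$ for all large $n$, then $D$ is an infinite block.*
2. *If $D$ is finite and contains two distinct letters, then $D$ is a block of type I or II.*

*Proof.* 1. Let $B$ be the set of letters occurring in the strings of $D$. If $B=\{a\}$, then $D$ is an infinite path by (P2).

Otherwise take $c\in B\setminus\{a\}$ and $y=y'cy''\in D$. For $n\ge|y|$ we have $d(y,a^n)=n-|y|_a$. It follows that $a^ica^j\in M(y,a^n)$ whenever $i\ge|y'|$, $j\ge|y''|$ and $n>i+j$. Thus $a^i\{ac,ca\}a^j\subseteq D$ for large $i,j$. Parts 1 and 2 of Lemma 2.1 give $\{a,c\}^+\subseteq D$.

In particular $c^+\subseteq D$, so the same argument gives $\{c,e\}^+\subseteq D$ for all distinct $c,e\in B$. This covers all strings of $B^+$ with at most two runs of equal letters. If $cwe\in B^+$ has at least three runs, then $cw$ and $we$ differ in at least two positions, so $cwe\in M(cw,we)$. Induction on the length gives $B^+\subseteq D\subseteq B^*$.

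2. Let $a\ne b$ belong to $D$, and suppose that $D\not\subseteq\bar A$. Being connected, $D$ contains a string of length 2. By (R), each such string contains every letter that belongs to $D$. Hence $D\cap A=\{a,b\}$, and the strings of length 2 in $D$ are among $ab,ba$. By Lemma 2.1(1) only one of them occurs, say $ab$.

If $D$ had a longer string, it would have one of length 3 adjacent to $ab$. By (P2), $cab\in D$ gives $ca\in D$, and $abc\in D$ gives $bc\in D$. Likewise $acb\in D$ gives $ac,cb\in D$. In each case $D$ has a string of length 2 other than $ab$, a contradiction. So $D$ is a triangle or a diamond. ∎

A concatenation $X_1\cdots X_k$ of non-empty sets is called *direct* if
$$d(x_1\cdots x_k,\;y_1\cdots y_k)=\sum_i d(x_i,y_i)\quad\text{for all }x_i,y_i\in X_i .$$
The *coordinates* $x_i$ of each of its strings are then unique. The next lemma is the usual description of convexity in a product (cf. [8]).

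**Lemma 2.3.** *Let $C=X_1\cdots X_k$ be convex and direct. Then each $X_i$ is convex, and $M(x,y)=M(x_1,y_1)\cdots M(x_k,y_k)$ for $x,y\in C$. The hull of a non-empty subset of $C$ is the concatenation of the hulls of its projections.*

*Proof.* Since $M(x,y)\subseteq C$, additivity shows that $M(x,y)$ is the concatenation of the sets $M(x_i,y_i)\cap X_i$. If $x,y$ differ only in the $i$-th coordinate, then (P1) gives $M(x_i,y_i)\subseteq X_i$. This proves the first two assertions.

Consequently, a concatenation of convex subsets of the $X_i$ is convex. Conversely, a convex subset of $C$ has convex projections and is closed under exchanging coordinates. It is therefore the concatenation of its projections. The last assertion follows. ∎

## 3. THE STRUCTURE OF CONVEX SETS

Let $C$ be a convex set with at least two strings. A block $F$ *occurs* in $C$ if $uFv\subseteq C$ for some $u,v$. For types I and II, every such pair $(u,v)$ is called a *frame* of $F$. For types III and IV, a frame must also satisfy the following condition: $u$ does not end, and $v$ does not begin, with a letter of the alphabet of $F$.

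We choose a *principal block* $F$ as follows.

If $C$ is finite, take an occurring block of greatest cardinality. One exists because $C$ has an edge. A path over $a$ can absorb the letters $a$ at the end of $u$ and at the beginning of $v$. So we may assume that $F$ has a frame.

If $C$ is infinite, an infinite block occurs by Lemma 2.1(4). Fix an alphabet $B$ of greatest cardinality among the alphabets of occurring infinite blocks. Some infinite block with alphabet $B$ has a frame. For $|B|=1$ we argue as in the finite case. For $|B|\ge2$, suppose that $ubB^+v\subseteq C$ with $b\in B$. Lemmas 2.1(2) and 2.2(1), applied to $C_{u,v}$, give $uB^+v\subseteq C$. The same works on the right, and repeating these steps produces a frame.

The infinite blocks with alphabet $B$ form a chain, and each is determined by the length of its shortest string. Let $F$ be the largest of those that have a frame.

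In the next three lemmas, all frames are frames of the principal block $F$.

**Lemma 3.1.** *For every frame $(u,v)$ we have $C_{u,v}=F$.*

*Proof.* Put $D=C_{u,v}\supseteq F$. If $F$ is infinite, then $D$ is an infinite block by Lemma 2.2(1). Its alphabet is $B$ by maximality, so $(u,v)$ is a frame of $D$, and $D=F$. If $F$ has type I or II, apply Lemma 2.2(2).

Let $F=\{a^k,\dots,a^m\}$ be finite, and suppose that $D\neq F$. Some $z\in D\setminus F$ is adjacent to a string of $F$. If $z\in a^*$, then $F\cup\{z\}$ is a larger block. So $z=a^ica^j$ with $c\ne a$ and $i+j\ge k-1$.

If $i+j=k-1$, then $a^i\{c,aa\}a^j\subseteq D$, contrary to (R). Otherwise $a^k\preceq z$, and (P2) allows us to delete letters $a$ from $z$ until $i+j=k$. If $m\ge k+2$, we again contradict (R). If $m=k+1$, then $a^i\{\varepsilon,a,c\}a^j\subseteq D$, and a block larger than $F$ occurs. ∎

**Lemma 3.2.** *Let $(u,v)$ be a frame, let $w\in F$, and let $v'$ be adjacent to $v$. If $uwv'\in C$ and $wv'\notin Fv$, then $(u,v')$ is a frame. The symmetric assertion holds for a change of $u$.*

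*Proof.* Write $v=s\gamma t$ and $v'=s\delta t$, where $\gamma\ne\delta$ lie in $\bar A$ and $t$ is as long as possible.

*Case 1: $s\ne\varepsilon$.* By the choice of $t$, the strings $s\gamma$ and $s\delta$ have different last letters. Let $c$ be the first letter of $s$. Call an edge $\{w_1,w_2\}$ of $F$ *good* if neither of $w_1c,w_2c$ is a prefix of the other.

The good edges connect $F$. Indeed, in types III and IV all edges are good, because $c$ is not in the alphabet of $F$. In types I and II, the edges between letters and the edge $\{b,ab\}$ are good. If $\varepsilon\in F$, it is joined by a good edge to any letter of $F$ other than $c$.

Let $\{w_1,w_2\}$ be good, with $uw_1v'\in C$. Remove the longest common prefix of $w_1s\delta$ and $w_2s\gamma$. The remaining strings satisfy the second condition of (P4). Hence $d(uw_1v',uw_2v)=2$, and the common neighbour $uw_2v'$ belongs to $C$. Thus $uFv'\subseteq C$. Since $v'$ and $v$ have the same first letter, $(u,v')$ is a frame.

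*Case 2: $s=\varepsilon$.* If $\gamma=\varepsilon$, then $w\delta\in C_{u,v}=F$, contrary to $wv'\notin Fv$. So $\gamma$ is a letter $c$, and the convex set $D=C_{u,t}$ satisfies
$$Fc\subseteq D,\qquad w\delta\in D\setminus Fc,\qquad \delta\ne c .$$
It suffices to show that $F\subseteq A$, that $\delta$ is a letter, and that $F\delta\subseteq D$.

(a) *$F$ is infinite.* Here $c\notin B$, so $c$ does not occur in $w\delta$. Take $a\in B$. For large $n$ we have $a^nc\in D$ and $d(w\delta,a^nc)=n+1-|w\delta|_a$. Hence $a^m\in M(w\delta,a^nc)$ for $|w\delta|\le m\le n$. By Lemma 2.2(1), $D$ is an infinite block. Its alphabet contains $B\cup\{c\}$, which is impossible.

(b) *$F=\{a^k,\dots,a^m\}$ is finite.* Here $c\ne a$. Let $w=a^j$, and suppose first that $\delta$ is a letter $e\ne a$. Then $D$ contains $a^j\{e,ac\}$ if $j<m$, and $a^{j-1}\{c,ae\}$ if $j=m$. Both contradict (R).

So $D$ contains some $a^n$ with $n\ge k$. We may assume that $n\ge m$, since otherwise $a^n\preceq a^m\preceq a^mc$. If $n\ge k+2$, then $a^{k+2}\in M(a^kc,a^n)$. Thus $a^k\{c,aa\}\subseteq D$, contrary to (R). Otherwise $n=m=k+1$ and $a^k\{a,c,ac\}\subseteq D$, so a block larger than $F$ occurs. This subcase is also impossible.

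(c) *$F$ has type I or II, and $\delta=\varepsilon$.* If $w=\varepsilon$, take letters $a\ne b$ in $F$. Then $ac,bc\in D$, and (P2) gives $a,b\in D$. By (R), $c=a$ and $c=b$, a contradiction.

If $w$ is a letter, take a letter $b\ne w$ in $F$. Applying (R) to $w$ and $bc$ gives $w=c$. Then $uv\in C$, so $\varepsilon\in F$ by Lemma 3.1. Hence $w\in Fc$, a contradiction.

If $w=ab$, then $c\ne b$, because $w\notin Fc$. So $b\in M(ab,bc)\subseteq D$, and the strings $b,ac$ violate (R).

(d) *$F$ has type I or II, and $\delta$ is a letter $e$.* Take letters $a\ne b$ in $F$. If $w=\varepsilon$, then (R) applied to $e,ac,bc$ gives $e=c$. So $w\ne\varepsilon$.

The set $F\setminus\{\varepsilon\}$ is connected by edges $\{w_1,w_2\}$ whose ends have different first letters. For such an edge, (P4) gives $w_2e\in M(w_1e,w_2c)$. Therefore $(F\setminus\{\varepsilon\})e\subseteq D$.

If $\varepsilon\in F$, then (R) applied to $c,ae,be$ gives $c=e$. If $F=\{a,b,ab\}$, then the section $D_{a,\varepsilon}$ contains $c,e,bc,be$, and (R) gives $c=b=e$. Both are impossible. Hence $F\subseteq A$ and $Fe\subseteq D$, as required.

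The symmetric assertion follows by reversing all strings. ∎

**Lemma 3.3.** *There are sets $U,V$ such that every pair in $U\times V$ is a frame, $C=UFV$, and this concatenation is direct.*

*Proof.* We begin with two observations, which also hold with left and right exchanged.

(i) *If $(u,v)$ and $(u,v')$ are distinct frames, neither of $v,v'$ is a suffix of the other.* Suppose that $v=sv'$ with $s\ne\varepsilon$. Then $Fs\subseteq F$ by Lemma 3.1. For finite $F$, a longest string gives a contradiction. For infinite $F$ we get $s\in B^+$, although $v$ does not begin with a letter of $B$.

(ii) *If $(u,v),(u',v),(u,v')$ are frames, $u'$ is adjacent to $u$, and $v'$ is adjacent to $v$, then $(u',v')$ is a frame.* Take $w\in F$. From $u'wv$ and $uwv'$ remove the longest common prefix of $u,u'$ and the longest common suffix of $v,v'$. By (i) and (P4), the two strings are at distance 2. Hence $u'wv'\in C$. By (i), $wv'\notin Fv$, so Lemma 3.2 applies to the frame $(u',v)$.

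Fix a frame $(u_0,v_0)$. Let $U$ be the connected component of $u_0$ in $\{u:(u,v_0)\text{ is a frame}\}$. Define $V$ symmetrically. Applying (ii) along paths in $U$ and $V$ shows that all pairs in $U\times V$ are frames.

Moreover, let $(u,v)\in U\times V$, and let $(u,v')$ be a frame with $v'$ adjacent to $v$. Applying (ii) along a path from $u$ to $u_0$ gives $v'\in V$. The same holds on the left.

The map $(u,w,v)\mapsto uwv$ from $U\times F\times V$ to $C$ is injective. Indeed, by (i), no string of $U$ is a prefix of another, and no string of $V$ is a suffix of another.

Let $z\in C$ be adjacent to $uwv$. If $z\in uFv$, then $z=uw'v$ with $w'\in F$ adjacent to $w$. Otherwise, by Lemma 3.1, $z$ arises from an edit of $u$ or of $v$. Lemma 3.2 and the preceding remarks show that the edited string lies in $U$ or $V$, respectively.

Since $C$ is connected, the map is onto. It is thus an isomorphism from the Cartesian product of the graphs on $U,F,V$ to the graph on $C$. So $d$ is the sum of the three shortest-path metrics. Varying one coordinate and using (P1), we see that each of these metrics equals $d$. ∎

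**Theorem 3.1.** *Every non-empty convex set $C\subseteq A^*$ is a direct concatenation*
$$C=u_0F_1u_1\cdots F_ku_k,\qquad k\ge0,$$
*of fixed strings $u_i$ and blocks $F_i$, at most one of which is infinite. If the infinite block has alphabet $A$, then $C=A^+$ or $C=A^*$.*

*Proof.* For a single string take $k=0$. Otherwise write $C=UFV$ as in Lemma 3.3. The sets $U,V$ are convex by Lemma 2.3. If $C$ is finite, they are smaller than $C$, and we conclude by induction.

Let $C$ be infinite. It remains to show that $U$ and $V$ are finite, since the finite case then applies to them. If $V$ is infinite, it contains some $sb^*t$ by Lemma 2.1(4). Take $u\in U$ and $a^j\in F$ with $a\in B$. Directness gives
$$2n=d(ua^{j+n}st,\;ua^jsb^nt)=d(a^ns,\,sb^n)\le n+2|s|,$$
which fails for large $n$. The argument for $U$ is symmetric.

Finally, if $B=A$, the only possible frame is $(\varepsilon,\varepsilon)$, so $C=F$. ∎

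We call such an expression a *factorization* of $C$, and the blocks $F_i$ its *factors*.

## 4. CONSTRUCTION OF CONVEX SETS

Not every concatenation of blocks is convex. The next theorem reduces the infinite case to finitely many inequalities.

**Theorem 4.1.** *An infinite set $C\subseteq A^*$ is convex if and only if $C=UFV$, where $F$ is an infinite block with some alphabet $B$, and $U,V$ are non-empty finite convex sets such that*
$$d(x,y_0)>d(x,y)+|s|_B\quad\text{whenever }x,y\in U,\ y=y_0s,\ s\ne\varepsilon,\tag{1}$$
$$d(x,y_0)>d(x,y)+|s|_B\quad\text{whenever }x,y\in V,\ y=sy_0,\ s\ne\varepsilon.\tag{2}$$
*Under these conditions the concatenation $UFV$ is direct.*

*Proof. Necessity.* Take $U,F,V$ from the proof of Theorem 3.1. Let $x,y,y_0,s$ be as in (1), and fix $w\in F$, $v\in V$. Form $\tilde s$ from $s$ by replacing each letter outside $B$ with a letter of $B$. Then $\tilde sw\in F$, and directness gives
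$$d(x\tilde swv,\;ywv)=d(x,y)+|s|.$$
The string $z=xswv$ is within distance $|s|-|s|_B$ of $x\tilde swv$, and at distance $d(x,y_0)$ from $ywv$. If (1) fails, then $z$ is a weighted mean of these two strings. Hence $sw\in C_{x,v}=F$. This is impossible, because the last letter of $s$ is not in $B$. Condition (2) is symmetric.

*Sufficiency.* Take any optimal parallel decomposition of $x=uwv$ and $y=u'w'v'$ in $UFV$. Reading from the left, cut it at the first moment when one of $u,u'$ has been read completely. Reading from the right, do the same for $v,v'$. We obtain
$$u=u_0s,\quad u'=u_0's',\quad v=tv_0,\quad v'=t'v_0',$$
where one of $s,s'$ and one of $t,t'$ are empty, and
$$d(x,y)=d(u_0,u_0')+d(swt,s'w't')+d(v_0,v_0').$$

Erasing all letters outside $B$ does not increase distances. So the middle term is at least $d(w,w')-|ss'|_B-|tt'|_B$. By (1), the first term is at least $d(u,u')+|ss'|_B$, with strict inequality unless $ss'=\varepsilon$. Condition (2) gives the corresponding bound for the third term.

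On the other hand, $d(x,y)\le d(u,u')+d(w,w')+d(v,v')$. So equality holds and $s,s',t,t'$ are all empty. Thus the concatenation is direct, and every optimal decomposition splits into optimal decompositions of the three coordinates. By (P3),
$$M(x,y)\subseteq M(u,u')M(w,w')M(v,v')\subseteq UFV.\qquad∎$$

**Example 4.1.** Over $\{0,1,2\}$, the set $\{0,1\}^+\{220,221\}$ is convex. The set $\{0,1\}^+\{200,201\}$ is not: condition (2) fails for $x=201$ and $y=s=200$.

We now determine which products of blocks appear. Products carry the sum metric. The use of long separators to synchronize decompositions is standard in embeddings of Hamming cubes (see [2]).

**Theorem 4.2.** *Up to isometry, the non-empty convex subsets of $A^*$ are exactly the following spaces:*

1. *$A^+$ and $A^*$;*
2. *the products of finitely many finite blocks, including the one-point space;*
3. *the products of a space from item 2 with one infinite block whose alphabet is not $A$.*

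*Proof.* By Theorem 3.1, it remains to realize the spaces in items 2 and 3.

*Step 1.* Let $F$ be a finite block. We claim that $sFt$ is convex, provided that for a diamond $\{\varepsilon,a,b,ab\}$ the string $s$ does not end with $b$ and $t$ does not begin with $a$.

This is clear for cliques. For a path, let $sa^it\preceq z\preceq sa^jt$. The three strings have the same sequence of letters other than $a$. In each gap of that sequence, the number of letters $a$ in $z$ lies between the numbers for the other two strings. Hence $z\in sFt$.

For a diamond, only the pair $st$, $y=sabt$ needs checking. Suppose that deleting positions $i<j$ from $y$ gives $st$, and put $n=|s|$. The conditions on $t$ and $s$ force $i\le n+1$ and $j\ge n+2$. For $i\le h\le n$, the $h$-th letter of $st$ equals both $y_h$ and $y_{h+1}$. So $y_i=\dots=y_{n+1}$, and deleting position $i$ alone gives $sbt$. Symmetrically, deleting position $j$ alone gives $sat$. The claim follows from (P2).

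*Step 2.* Let $F_1,\dots,F_k$ be finite blocks, and let $\ell$ be the sum of the lengths of their longest strings. Fix distinct letters $0,1\in A$, and put
$$N=2\ell+1,\qquad u_i=e_i(0^N1^N)^Ne_i',\qquad C=F_1u_1\cdots u_{k-1}F_k.$$
Choose the letters $e_i,e_i'$ so that each diamond satisfies the condition of Step 1.

An optimal decomposition of $x,y\in C$ has cost at most $\ell$. So positions in the same column differ by at most $\ell$. The starting positions of $u_i$ in $x$ and $y$ also differ by at most $\ell$.

Consider the central pairs $01$ of the $N$ periods of $u_i$ in $x$. Each unequal column disturbs at most one of them. So one pair is matched, in consecutive columns, with a substring $01$ of $y$. This substring is shifted by at most $2\ell<N$ from the corresponding central pair of $y$, and must therefore be that pair.

Cut the decomposition in the middle of such a pair, for each $i$. It splits into optimal decompositions of pairs $s_ix_it_i$, $s_iy_it_i$, where $t_is_{i+1}=u_i$ and $s_1=t_k=\varepsilon$. By (P1), $C$ is direct. By (P3) and Step 1, it is convex.

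*Step 3.* Let $F$ be an infinite block with alphabet $B$, and take $c\in A\setminus B$. Choose an integer $m>2\sum_i\operatorname{diam}F_i$. Apply Step 2 to $F_1,\dots,F_k,\{\varepsilon,c,\dots,c^m\}$, and let $U$ be the convex subset with last coordinate $c^m$.

We check (1). If $|s|\le m$, then $|s|_B=0$ and $d(x,y_0)=d(x,y)+|s|$ by directness. If $|s|>m$, then
$$d(x,y_0)\ge|s|-d(x,y)\ge|s|_B+m-d(x,y)>|s|_B+d(x,y).$$
By Theorem 4.1 with $V=\{\varepsilon\}$, the set $UF$ is convex and direct. ∎

## 5. CONVEX HULLS AND WEIGHTED MEANS

**Theorem 5.1.** *For any $x,y\in A^*$, exactly one of the following holds.*

1. *$M(x,y)$ is convex and is isometric to a product of finite paths and diamonds.*
2. *$M(x,y)$ is not convex, and its convex hull contains $u\{a,b\}^+v$ for some strings $u,v$ and letters $a\ne b$.*

*In particular, $M(x,y)$ is convex if and only if its convex hull is finite.*

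*Proof.* The hull of $M(x,y)$ is $\operatorname{co}\{x,y\}$. Take a factorization of it. By Lemma 2.3, $F_i=\operatorname{co}\{x_i,y_i\}$ for each factor. If some factor has type IV, the hull is infinite and alternative 2 holds.

In a block of types I–III, every set of weighted means is a point, a finite path or the whole diamond, and is convex. So if no factor has type IV, then $F_i=M(x_i,y_i)$ for all $i$. Lemma 2.3 now gives $\operatorname{co}\{x,y\}=M(x,y)$. ∎

**Example 5.1.** We have $M(0,11)=\{0,1,01,10,11\}$. By Lemma 2.1(1), the hull of this set is $\{0,1\}^+$. So the failure of convexity found in [5] already occurs over two letters and at distance 2. By Theorem 5.1, the hulls in Examples 3.1 and 3.2 of [5] are infinite too.

**Corollary 5.1.** *There is an algorithm which, given a non-empty finite set $X\subseteq A^*$, returns a regular expression for $\operatorname{co}X$.*

*Proof.* Let $n$ be the total length of the strings of $X$. Each factor of $\operatorname{co}X$ is the hull of the corresponding coordinates of $X$. In a finite block, every generating set contains a string of greatest length. Hence, if $\operatorname{co}X$ is finite, its strings have length at most $n$. Otherwise $\operatorname{co}X=UFV$ as in Theorem 4.1, and the strings of $U$ and $V$ have length at most $n$.

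There are finitely many candidates of these forms. Convexity of a finite set and conditions (1), (2) are finite checks. Among the candidates that pass and contain $X$, select the least one. This is effective because inclusion of regular languages is decidable. ∎

## 6. A THEOREM OF HELLY TYPE

**Theorem 6.1.** *If any $q+1$ or fewer members of a finite family of convex subsets of $A^*$ have a common string, then all its members have a common string. The number $q+1$ cannot be replaced by $q$.*

*Proof.* The $q+1$ convex sets $\bar A\setminus\{\alpha\}$, $\alpha\in\bar A$, prove the second assertion.

For a family of strings $(x_j)$, put $C_j=\operatorname{co}\{x_i:i\ne j\}$. The family is *independent* if $\bigcap_jC_j=\emptyset$, and *dependent* otherwise. In an independent family $x_j\notin C_j$ for every $j$, so its members are distinct. Its subfamilies are independent as well.

Suppose that convex sets $K_1,\dots,K_m$ form a minimal family with empty intersection. Choosing $x_j\in\bigcap_{i\ne j}K_i$ gives an independent family, since $C_j\subseteq K_j$. It therefore suffices to show that no family of $q+2$ strings is independent.

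We use induction on $q$. For a one-letter alphabet the claim holds, because one of any three points of a path lies between the other two. Let $q\ge2$, and suppose that $x_0,\dots,x_{q+1}$ are independent. We follow the general plan of shrinking an independent family, as in [1, 4]. The shrinking is supplied here by Theorem 3.1.

If $A^+\subseteq C_j$, then $x_j=\varepsilon$. So we may number the strings in such a way that $A^+\not\subseteq C_l$ for $l=1,\dots,q+1$.

*Step 1.* Fix $l\ge1$ and a factorization of $C_l$. Each factor is the hull of the coordinates of the $q+1$ strings $x_i$, $i\ne l$. Call the factor *full* if this family of coordinates is independent. By Lemma 2.3, at least one factor is full.

A full factor is not infinite, since its alphabet would be smaller than $A$ and the induction hypothesis would apply. It is not a path, since $q+1\ge3$. It is not a diamond, since a generating family of the diamond contains $\varepsilon$ and $ab$, and any third member lies in their hull. So a full factor is a clique of type I or II. It contains two letters and consists exactly of the $q+1$ distinct coordinates.

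*Step 2.* In each factor of $C_l$ that is not full, choose a string common to the hulls of all $q$-element subfamilies of the coordinates. For every $i\ne l$, replace the coordinates of $x_i$ in these factors by the chosen strings. Call the result $x_i'$, and put $x_l'=x_l$.

Lemma 2.3 shows that $x_i'\in C_j$ whenever $i\ne j$. Hence each new hull $C_j'$ is contained in $C_j$, and the new family is independent. The set $C_l'$ is finite, and it is smaller than $C_l$ if some factor was not full.

Performing this operation for $l=1,\dots,q+1$ makes all these hulls finite. Among independent families with this property, choose one that minimizes $\sum_{l\ge1}|C_l|$. Then all factors of $C_1,\dots,C_{q+1}$ are full.

*Step 3.* Let $k\ge1$ and $l\notin\{0,k\}$. The strings $x_0$ and $x_k$ differ in every factor of $C_l$. So the neighbours of $x_0$ in $M(x_0,x_k)$ are obtained by replacing one coordinate of $x_0$ with that of $x_k$. Let $y$ be the neighbour for the first factor, and let $z$ be the neighbour for a later factor $F$, if there is one. Then
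$$x_0=pwr,\qquad y=p'wr,\qquad z=pw'r,$$
where $w,w'\in F$ and $p,p'$ are adjacent.

Neither of $p,p'$ is a prefix of the other. Otherwise $\{p,p'\}=\{s,sc\}$, and for letters $a\ne b$ of $F$ the section $(C_l)_{s,r}$ contains $a,b,ca,cb$. Then (R) gives both $c=a$ and $c=b$.

Hence the longest common prefix of $x_0$ and $y$ is shorter than $p$, while $x_0$ and $z$ share the prefix $p$. So $y$ is the unique neighbour of $x_0$ in $M(x_0,x_k)$ whose longest common prefix with $x_0$ has least length. In particular it does not depend on $l$. Denote it by $y_k$.

For distinct $i,k\ge1$, choose $l\notin\{0,i,k\}$. This is possible because $q+2\ge4$. The strings $x_0,y_i,y_k$ differ only in the first factor of $C_l$, where they have distinct coordinates. So they are pairwise adjacent, and $\{x_0,y_1,\dots,y_{q+1}\}$ is a clique of $q+2$ strings.

A clique is convex, and its factorization has a single factor. But a block which is a clique has at most $q+1$ strings. This contradiction completes the proof. ∎

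## 7. CONCLUSIONS

For a finite alphabet and unit edit costs, the factorization into blocks:

- determines all convex sets of strings up to isometry;
- reduces the description of infinite convex sets to that of finite ones;
- shows that the hull of a non-convex set of weighted means always contains a copy of $\{0,1\}^+$;
- makes the hull of a finite set computable;
- gives the exact Helly number $q+1$.

For a given concatenation of finite blocks and fixed strings we have only the exhaustive test of convexity, and the algorithm of Corollary 5.1 is not claimed to be efficient. We have not treated the Graev extensions of other quasimetrics on $\bar A$.
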